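# Exact decentralized set-valued state estimation with small signal spaces: A conflict graph approach

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study when the intersection of the state sets computed by $p$ distributed state machines equals the monolithic state set, and how small the distributed signal spaces can be. Each non-blocking hybrid state machine with $m$ external symbols is assigned a conflict graph on these symbols. We give a necessary and sufficient condition for a signal space decomposition to be exact for all machines whose conflict graph lies in a given graph. The exactness theorems of Bajcinca and Kouhi are special cases. For fixed $p\ge2$, fixed $\varepsilon>0$ and conflict graphs of degeneracy at most $d$, where $1\le d\le m^{1-\varepsilon}$, the optimal size of the largest distributed signal space is shown to have worst-case order $m^{1/p}(1+d/\log m)^{1-1/p}$. The counting bound $m^{1/p}$ is asymptotically attainable for all these machines if and only if $d=o(\log m)$.

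## I. Introduction

A set-valued estimator returns all states that are compatible with the observed symbols. Its decentralized version replaces the external signal space $W$ by $p$ coarser spaces $V_1,\dots,V_p$, runs an estimator on each, and intersects the results. Small spaces are desirable, since an estimator with a window of length $\ell$ may need $\sum_{i\le\ell}|V_k|^i$ states [2]. The intersection, however, can contain spurious states.

Sufficient conditions that exclude such states were obtained for injective I/S/O machines in [3], and for machines that split into "non-deterministic chains" in [2]. The most general results known to us for this scheme are Theorems 1 and 2 of Bajcinca and Kouhi [1], which use the chains of the machine or of a quotient. There, every distributed machine is told which chain contains the current symbol. This repetition enlarges the spaces $V_k$, and under measurement noise it can force $|V_k|=|W|$. Both [1] and [2] leave optimal decomposition open. Later work, e.g. [4], [5], treats decentralized decisions with unobservable events, which is a different problem.

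This article replaces the chain condition by a weaker one, which is also necessary if only the *conflict graph* of the machine is known (Theorem 1). We then determine the optimal value of $\max_k|V_k|$ in the worst case, up to a constant factor, for fixed $p$ and degeneracy $d\le m^{1-\varepsilon}$, where $m=|W|$ (Theorem 2). For $d=o(\log m)$ our decomposition has $(1+o(1))m^{1/p}$ symbols per space, which is asymptotically optimal for each individual machine. This covers noisy machines for which [1] needs all $m$ symbols. Even on chain-decomposable machines, the gain over [1] can be an unbounded factor.

Several ideas come from elsewhere. Colouring a graph of confusable symbols goes back to Witsenhausen [6]. Our decompositions are related to orthogonal colourings [7], but must satisfy an additional closure condition. For $p=2$ that condition turns cliques into induced matchings. Hence, for disjoint unions of cliques, it leads to the dense Ruzsa–Szemerédi graphs of [8], [9]; here we need arbitrary sparse graphs and any fixed $p$. Pairing a colour with a set of excluded colours is a device from local colourings [10].

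Section II fixes the model. Section III contains the exactness conditions, the construction, the matching lower bounds, and a hardness result for individual machines.

## II. Preliminaries

### A. Notation & conventions

We write $[n]=\{1,\dots,n\}$. Maps on symbols are applied to strings symbol by symbol, and to sets element by element. A map on the vertices of a graph is *proper* if it gives different values to adjacent vertices. Single vertices count as cliques, and $G[\Omega]$ is the subgraph induced by $\Omega$.

A graph is *$d$-degenerate* if its vertices can be ordered so that each has at most $d$ earlier neighbours. This holds in particular if all degrees are at most $d$.

### B. Systems & realizations

A *state machine* is a tuple $P=(X,W,\Delta,X)$ with transition relation $\Delta\subseteq X\times W\times X$. The state space $X$ is an arbitrary set, for instance a hybrid one, and $m=|W|\ge2$ is finite. As in [1], every state is initial, and $P$ is non-blocking: every state has an outgoing transition.

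Following [1], a set $\Omega\subseteq W$ carries a *non-deterministic chain* if

(i) no state has outgoing transitions with two different labels in $\Omega$;

(ii) no state has two different incoming transitions with labels in $\Omega$.

The machine is *chain-decomposable* if $W$ has a partition into such sets. For an equivalence relation $Q$ on $X$, the quotient $P/Q$ is obtained by identifying equivalent states.

### C. State sets

The *prediction* $\rho(w)$ is the set of end states of paths labelled by the string $w$. For the empty string it is $X$. For a symbol $a$, let $\chi(a)$ be the set of states with an outgoing transition labelled $a$. The *estimate* is

$$\chi(wa)=\rho(w)\cap\chi(a). \tag{1}$$

## III. Decentralized computation

### A. Signal space decomposition

Let $p\ge2$. A *decomposition* consists of maps $\mathcal A_k:W\to V_k$, $k\in[p]$, which are *consistent*: the map $\mathcal A=(\mathcal A_1,\dots,\mathcal A_p)$ is injective. For $F\subseteq W$ and $K\subseteq[p]$ put

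$$\operatorname{cl}_K(F)=\bigcap_{k\in K}\mathcal A_k^{-1}(\mathcal A_k(F)), \tag{2}$$

with $\operatorname{cl}_\emptyset(F)=W$. The set $F$ is *$K$-closed* if $\operatorname{cl}_K(F)=F$. For $K=[p]$ we omit $K$. Every $K$-closed set is closed, and consistency says that singletons are closed.

### B. Distributed state machines

The machine $P_k$ is obtained from $P$ by replacing each label $a$ with $\mathcal A_k(a)$. Its state sets are denoted by $\rho_k$ and $\chi_k$. Thus $\rho_k(v)$ is the union of the sets $\rho(u)$ with $\mathcal A_k(u)=v$.

*Definition 1:* A decomposition is *exact* for $P$ if, for all nonempty strings $w$,

$$\bigcap_{k=1}^p\chi_k(\mathcal A_k(w))=\chi(w), \tag{3a}$$
$$\bigcap_{k=1}^p\rho_k(\mathcal A_k(w))=\rho(w). \tag{3b}$$

The least value of $\max_k|V_k|$ over exact decompositions is denoted by $q_p(P)$.

The inclusions $\supseteq$ in (3) always hold. Consistency requires $\prod_k|V_k|\ge m$, and identity maps are exact. Therefore

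$$m^{1/p}\le q_p(P)\le m. \tag{4}$$

### C. Conflict graphs

*Definition 2:* The *fans* of $P$ are the sets

$$O(\xi)=\{a;\ \xi\in\chi(a)\},\qquad F(v,\xi)=\{a;\ \xi\in\rho(av)\},$$

where $\xi\in X$ and $v$ is a possibly empty string. The *conflict graph* $\Gamma(P)$ has vertex set $W$, and two different symbols are adjacent if some fan contains both.

Every fan is a clique. For finite $X$, the graph can be computed in polynomial time, by a backward search for the pairs of states that reach a common state under a common string. From (1),

$$\bigcap_k\chi_k(\mathcal A_k(wa))=\bigcap_k\rho_k(\mathcal A_k(w))\cap\{\xi;\ a\in\operatorname{cl}(O(\xi))\}. \tag{5}$$

So (3b) implies (3a) whenever all sets $O(\xi)$ are closed.

*Lemma 1:* Let $K\neq\emptyset$, and let $\mathcal A_k$ be proper on $\Gamma(P)$ for all $k\in K$. If every fan is $K$-closed, the decomposition is exact for $P$. Conversely, every fan is closed under any exact decomposition.

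*Proof:* Let $\xi$ belong to the left side of (3b). For each $k\in K$ choose a string $u_k$ with $\xi\in\rho(u_k)$ and $\mathcal A_k(u_k)=\mathcal A_k(w)$. We compare these strings with $w$ from right to left.

Suppose that they all share a proper, possibly empty, suffix $v$ with $w$. Let $a$ and $b_k$ be the symbols preceding $v$ in $w$ and in $u_k$. Then $b_k\in F(v,\xi)$ and $\mathcal A_k(b_k)=\mathcal A_k(a)$ for all $k\in K$. Hence $a\in\operatorname{cl}_K(F(v,\xi))=F(v,\xi)$. A proper map is injective on a clique, so $b_k=a$ for all $k\in K$. By induction $u_k=w$, and thus $\xi\in\rho(w)$. Equation (5) now gives (3a).

For the converse, let $a\in\operatorname{cl}(F(v,\xi))$. Then $\xi$ belongs to the left side of (3b) for $w=av$, so $a\in F(v,\xi)$. For $O(\xi)$, use (3a) with $w=a$. ∎

For a given machine, Lemma 1 characterizes exactness among decompositions whose maps are all proper. We now drop the restriction on the maps and consider all machines with prescribed conflicts.

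*Definition 3:* Let $G$ be a graph on $W$, and let $K$ be the set of indices $k$ for which $\mathcal A_k$ is proper on $G$. The decomposition is *$G$-admissible* if every nonempty clique of $G$ is $K$-closed.

Since $m\ge2$, admissibility implies $K\neq\emptyset$. To prove that it is necessary, we build a test machine $P_G$. List the edges of $G$ as $\{a_i,b_i\}$, $i\in[\ell]$, where $\ell=0$ is allowed. For a nonempty clique $F$ and a symbol $\omega\notin F$, put $z=\omega a_1\cdots a_\ell$ and

$$M=\{fa_1\cdots a_\ell;\ f\in F\}\ \cup\ \{\omega a_1\cdots a_{i-1}b_ia_{i+1}\cdots a_\ell;\ i\in[\ell]\}. \tag{6}$$

Note that $z\notin M$. The *component* of $(F,\omega)$ is formed in three steps.

1. Take the suffixes of strings in $M$ as states, with transitions $(av,a,v)$. Call the empty suffix the *root*.
2. Identify one string of $M$ with the root.
3. Add a disjoint cycle labelled $z$.

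Let $P_G$ be the disjoint union of all components. Every state has exactly one outgoing transition. The transitions entering a state have different labels, so $P_G$ is chain-decomposable with singleton blocks. For the same reason, at most one path with a given label ends in a given state. Each nonempty fan $F(v,\xi)$ is therefore the set of labels entering a single state.

In the component of $(F,\omega)$, this set is $\{a_i,b_i\}$ at the state $a_{i+1}\cdots a_\ell$, and it is $F$ at $a_1\cdots a_\ell$. At all other states it has at most one element. Consequently $\Gamma(P_G)=G$.

*Theorem 1:* For a graph $G$ on $W$ and a decomposition of $W$, the following are equivalent.

(a) The decomposition is $G$-admissible.

(b) It is exact for every state machine $P$ with $\Gamma(P)\subseteq G$.

(c) It satisfies (3b) for the finite machine $P_G$, on all strings that this machine can generate.

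*Proof:* Lemma 1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) follows from $\Gamma(P_G)=G$.

Suppose that (a) fails. Choose a nonempty clique $F$ and $\omega\in\operatorname{cl}_K(F)\setminus F$, and consider their component. The strings of length $\ell+1$ leading to its root are exactly those in $M$. So the root is not in $\rho(z)$, although the added cycle generates $z$.

If $k\in K$, then $\mathcal A_k(f)=\mathcal A_k(\omega)$ for some $f\in F$. If $k\notin K$, then $\mathcal A_k(a_i)=\mathcal A_k(b_i)$ for some $i$. In both cases (6) gives $\mathcal A_k(z)\in\mathcal A_k(M)$. Thus the root belongs to every $\rho_k(\mathcal A_k(z))$, and (c) fails. ∎

Call a decomposition of the vertices of a graph *strict* if all maps are proper and all cliques are closed. Let $\kappa_p(G)$ be the least value of $\max_k|V_k|$ over strict decompositions. An admissible decomposition becomes strict when each improper map is replaced by a copy of a proper one. Theorem 1 therefore gives

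$$q_p(P)\le\kappa_p(\Gamma(P)),\qquad q_p(P_G)=\kappa_p(G). \tag{7}$$

Strict decompositions can be glued. Partition the vertices into $\Omega_1,\dots,\Omega_r$, and decompose each $G[\Omega_j]$ strictly, using disjoint labels for different $j$. The combined maps are proper. If $a\in\Omega_j$ lies in the closure of a clique $F$, it lies in the closure of $F\cap\Omega_j$, and hence in $F$. The combined decomposition is thus strict, and

$$\kappa_p(G)\le\sum_{j=1}^r\kappa_p(G[\Omega_j]). \tag{8}$$

*Corollary 1:* Let $P$ be any state machine. Partition $W$ into independent sets of $\Gamma(P)$, and decompose each of them consistently, with disjoint labels. The result is exact for $P$. In particular, one may use the chain partition of any chain-decomposable quotient $P/Q$.

*Proof:* On an independent set every decomposition is strict, so gluing proves the first claim.

For the second, let $a,b$ lie in the same chain of $P/Q$. If $a,b\in O(\xi)$, then $a=b$ by (i). If $a,b\in F(v,\xi)$, project the paths labelled $av$ and $bv$ to $P/Q$. Applying (ii) backwards from their common end shows that the projections coincide, so again $a=b$. ∎

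The last claim contains Theorem 2 of [1] and, with $Q$ the identity, Theorem 1 of [1].

*Example 1:* Consider a noisy counter with $X=W=\mathbb Z_m$. Let $(\xi,a,\xi')\in\Delta$ if and only if $a,\xi'\in\{\xi,\xi+1\}$. Both $\xi$ and $\xi+1$ reach $\xi+1$ under the symbol $\xi+1$. By (ii), a chain-decomposable quotient identifies them, so it has a single state. Its chains are singletons, and the algorithm of [1] gives $|V_k|=m$.

On the other hand, the label of a transition is within cyclic distance 1 of its end state. Two states that emit a common symbol are also within distance 1. Conflicting symbols are therefore within distance 3, and all degrees of $\Gamma(P)$ are at most 6. ∎

*Example 2:* Let $X\subseteq\mathbb R^n$ and $W=U\times Y$, where $U$ is finite and $Y$ is a finite subset of the grid $h\mathbb Z^n$. Suppose that every transition $(\xi,(\mu,\nu),\xi')$ satisfies, in the maximum norm,

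$$|\nu-\xi|\le\sigma h,\qquad|\xi'-f(\xi,\mu)|\le\sigma h,$$

where each $f(\cdot,\mu)$ is bi-Lipschitz on $\mathbb R^n$ with constant $L\ge1$. Then $|\xi'-f(\nu,\mu)|\le(L+1)\sigma h$, and two states that emit a common symbol are within $2\sigma h$. A conflict between $(\mu,\nu)$ and $(\mu',\nu')$ thus implies

$$|\nu-\nu'|\le2\sigma h\quad\text{or}\quad|f(\nu,\mu)-f(\nu',\mu')|\le(2L+4)\sigma h.$$

For fixed $\mu,\nu,\mu'$, each alternative confines $\nu'$ to a set of diameter at most $4L(L+2)\sigma h$. All degrees are therefore at most $2|U|(4L(L+2)\sigma+1)^n$, however large $Y$ is. ∎

### D. Decomposition without a common chain index

In Corollary 1 all distributed machines receive the same block index. The following construction avoids this repetition for most symbols. The machines are arranged in a ring. Each receives a colour of its own and a list of colours that the next machine cannot hold.

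*Lemma 2:* Let $G$ be a $d$-degenerate graph with $n\ge1$ vertices, where $d\ge1$. For every integer $\lambda\ge4^p$,

$$\kappa_p(G)\le(1+4\lambda^{-1/p})\,n^{1/p}+\lambda^{5pd}\log_2(2n). \tag{9}$$

*Proof:* Put $s=\lambda d$, $T=s\binom sd$ and $n_0=6s^3T^p$. We first show that, if $n\ge n_0$, there is a vertex set $\Omega$ with

$$n-|\Omega|\le(p+2)n/\lambda,\qquad\kappa_p(G[\Omega])\le n^{1/p}+T. \tag{10}$$

*Step 1: Types.* The graph has at most $dn$ edges. Discard the vertices of degree above $2s$; there are at most $n/\lambda$ of them. Order the rest so that each has at most $d$ earlier neighbours.

Choose independent uniform colours $\varphi_k(a)\in[s]$ for all remaining $a$ and all $k\in[p]$. Then, using fresh randomness for each $(k,a)$, choose $S_k(a)$ uniformly among the $d$-subsets of $[s]$ that contain $\varphi_k(b)$ for every earlier neighbour $b$ of $a$. With indices taken modulo $p$, put

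$$\tau_k(a)=(\varphi_k(a),S_{k+1}(a)).$$

Call $(\tau_1(a),\dots,\tau_p(a))$ the *type* of $a$. By symmetry of the colours, $S_k(a)$ is a uniform $d$-subset. It is independent of $\varphi_k(a)$, and the choices for different $k$ are independent. So the type of each vertex is uniform on $T^p$ values.

*Step 2: Discarding.* Let $N_t$ count the vertices of type $t$. Then $\mathbb EN_t\le n/T^p$. The type of $a$ depends only on the random choices at $a$ and at its earlier neighbours. The choices at one vertex affect the types of at most $2s+1$ vertices. Hence the type of $a$ is independent of that of $b$ for all but at most $(d+1)(2s+1)\le6ds$ vertices $b$.

Each covariance of the indicators summing to $N_t$ is at most $T^{-p}$. Thus $\operatorname{Var}N_t\le6dsn/T^p$, and

$$\mathbb E\sum_t\max\{N_t-n/T^p,0\}\le\sum_t\sqrt{\operatorname{Var}N_t}\le\sqrt{6dsnT^p}\le n/\lambda.$$

The last inequality uses $n\ge n_0$ and $ds\lambda^2\le s^3$.

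Let $g=\lceil n^{1/p}/T\rceil$, so that $g^p\ge n/T^p$. From each type with more than $g^p$ vertices, discard the excess. Also discard every $a$ with $\varphi_k(a)\in S_k(a)$ for some $k$, an event of probability at most $p/\lambda$. The expected number of vertices discarded in Steps 1 and 2 is at most $(p+2)n/\lambda$. Fix an outcome that meets this bound, and let $\Omega$ be the set that remains.

*Step 3: Aggregation maps.* Give the vertices of each type different tuples $(i_1(a),\dots,i_p(a))\in[g]^p$, and define

$$\mathcal A_k(a)=(\tau_k(a),i_k(a))\qquad(a\in\Omega).$$

These maps are consistent, and each takes at most $Tg\le n^{1/p}+T$ values. If $b$ is an earlier neighbour of $a$, then $\varphi_k(b)\in S_k(a)$ while $\varphi_k(a)\notin S_k(a)$. So all maps are proper.

Let $F\subseteq\Omega$ be a clique, and let $a\in\Omega$ lie in its closure. Choose $b_k\in F$ with $\mathcal A_k(b_k)=\mathcal A_k(a)$. Suppose that the $b_k$ are not all equal. Going around the ring, there is then an index $k$ such that $b_{k+1}$ is earlier than $b_k$. These two vertices are adjacent, so

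$$\varphi_{k+1}(a)=\varphi_{k+1}(b_{k+1})\in S_{k+1}(b_k)=S_{k+1}(a).$$

This contradicts $a\in\Omega$. Thus all $b_k$ coincide, and consistency gives $a\in F$. This proves (10).

*Step 4: Iteration.* Repeat the construction on the graph induced by the discarded vertices until fewer than $n_0$ are left. Use identity maps on those. Put $\beta=(p+2)/\lambda$, so that $\beta^{1/p}\le2\lambda^{-1/p}\le1/2$. There are at most $\log_2n$ rounds, and (8) yields

$$\kappa_p(G)\le\frac{n^{1/p}}{1-\beta^{1/p}}+T\log_2n+n_0.$$

Here $(1-\beta^{1/p})^{-1}\le1+4\lambda^{-1/p}$. Moreover $s\le\lambda^d$ and $\binom sd\le(e\lambda)^d\le\lambda^{2d}$. Hence $T\le n_0\le\lambda^{(3p+4)d}\le\lambda^{5pd}$, which gives (9). ∎

### E. Optimal signal spaces

We next show that Lemma 2, combined with gluing, gives the correct order of magnitude.

*Lemma 3:* Let $m\ge5$ and $1\le d<m$. There are graphs $G_1,G_2$ on $W$, with all degrees at most $d$, such that

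$$\kappa_p(G_1)^p>m\,(1+m^{-2/d}/e), \tag{11a}$$
$$\kappa_p(G_2)^p>e^{-p-1}\,m\left(\frac d{3p\ln m}\right)^{p-1}. \tag{11b}$$

*Proof:* For integers $1\le D\le m$ and $R\ge1$, take $R$ independent uniform orderings of $W$. Cut the first $tD$ entries of each ordering into $t=\lfloor m/D\rfloor$ blocks of size $D$, and make every block a clique. The resulting graph has degrees at most $R(D-1)$.

Fix an injective map $\mathcal A:W\to[q]^p$. Call a $D$-set *good* if it is closed and every $\mathcal A_k$ is injective on it. Let $N$ be the number of good sets. If $\mathcal A$ is strict, all blocks are good. Since $m(m-1)\cdots(m-tD+1)\ge(m/e)^{tD}$,

$$\Pr[\mathcal A\text{ is strict}]\le\big(N\,D!\,(e/m)^D\big)^{tR}. \tag{12}$$

There are at most $q^{pm}$ injective maps. It suffices to choose the parameters so that (12), summed over these maps, is less than 1.

For (11a), take $D=2$ and $R=d$. Let $q$ be the largest integer with $q^p\le m(1+m^{-2/d}/e)$. For a good pair $\{a,b\}$, neither of the points

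$$(\mathcal A_1(b),\mathcal A_2(a),\dots,\mathcal A_p(a)),\qquad(\mathcal A_1(a),\mathcal A_2(b),\dots,\mathcal A_p(b))$$

belongs to $\mathcal A(W)$. Together they determine the ordered pair $(a,b)$. Hence $2N\le(q^p-m)^2$. As $2t\ge m-1$, the bound (12) is at most $m^{-2(m-1)}$. Its sum is at most $(2m)^mm^{-2(m-1)}<1$.

For (11b), take $R=\lceil2p\ln m\rceil$ and $D=\lfloor d/R\rfloor+1$. Then $R(D-1)\le d$ and $d/(3p\ln m)<D\le m$. Let $q$ be the largest integer with $q^p\le e^{-p-1}mD^{p-1}$; in particular $q<m$. A closed set is determined by its $p$ images, so $N\le\binom qD^p$. Using $D!\ge(D/e)^D$, we get

$$N\,D!\,(e/m)^D\le\left(\frac{e^pq^p}{mD^{p-1}}\right)^D\le e^{-D}.$$

As $tD\ge m/2$, the sum of (12) is at most $q^{pm}e^{-Rm/2}\le(q/m)^{pm}<1$. ∎

Let $q_p^*(m,d)$ be the maximum of $q_p(P)$ over all state machines with $m$ symbols and a $d$-degenerate conflict graph. By (7), it is the maximum of $\kappa_p(G)$ over $d$-degenerate graphs with $m$ vertices. We can now state the main result.

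*Theorem 2:* Fix $p\ge2$ and $0<\varepsilon<1$, and put $c=\varepsilon/(400p^3)$ and $C=2+122p\ln(6p)$. For all sufficiently large $m$ and all integers $1\le d\le m^{1-\varepsilon}$,

$$\frac{m^{1/p}}{(1-m^{-C/d})^{1-1/p}}\ \le\ q_p^*(m,d)\ \le\ \frac{m^{1/p}}{(1-m^{-c/d})^{1-1/p}}. \tag{13}$$

In particular, in this range,

$$q_p^*(m,d)=\Theta_{p,\varepsilon}\Big(m^{1/p}\big(1+d/\ln m\big)^{1-1/p}\Big),$$

and $q_p^*(m,d)=(1+o(1))m^{1/p}$ if and only if $d=o(\ln m)$. The lower bound holds already for finite, deterministic, chain-decomposable machines.

*Proof:* For the upper bound, let $G$ be $d$-degenerate with $m$ vertices. Put

$$\gamma=\frac{\varepsilon}{10p^2}=40pc,\qquad d_0=\left\lfloor\frac{\gamma\ln m}{p\ln100}\right\rfloor,\qquad E=m^{\varepsilon/(2p)}\log_2(2m).$$

For large $m$ we have $d_0\ge8c\ln m\ge1$, $E\le m^{(1-\gamma)/p}$ and $E\le m^{\varepsilon/p}/2$. The last term of (9) is at most $E$ whenever $n\le m$ and $\lambda^d\le m^\gamma$.

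Suppose that $d\le d_0$. Then $y=m^{-\gamma/(pd)}\le1/100$. Apply Lemma 2 with $\lambda=\lfloor y^{-p}\rfloor$. Since $\lambda^{-1/p}\le2y$ and $E\le ym^{1/p}$, we obtain $\kappa_p(G)\le(1+9y)m^{1/p}$. Moreover $m^{-c/d}=y^{1/40}\ge18y$, so

$$1+9y\le1+m^{-c/d}/2\le(1-m^{-c/d})^{-(1-1/p)}.$$

Suppose that $d>d_0$, and let $r=\lceil d/d_0\rceil$. Then $r\le m^{1-\varepsilon}$ and $4r\le8d/d_0\le d/(c\ln m)$. Go through the vertices in a degeneracy order. Put each into one of $r$ classes, choosing a class with the fewest of its earlier neighbours. Every class induces a $d_0$-degenerate graph.

Apply Lemma 2 to each nonempty class, with degeneracy $d_0$ and $\lambda=100^p$. By (8), concavity, and $E\le(m/r)^{1/p}/2$,

$$\kappa_p(G)\le1.04\,r^{1-1/p}m^{1/p}+rE\le2r^{1-1/p}m^{1/p}\le(4r)^{1-1/p}m^{1/p}.$$

Since $4r\le d/(c\ln m)\le(1-m^{-c/d})^{-1}$, the upper bound follows.

For the lower bound, let $\kappa$ be the larger of $\kappa_p(G_1)$ and $\kappa_p(G_2)$ from Lemma 3. By (7), $\kappa=q_p(P_{G_i})$ for one of the two test machines. Put $\theta=(m/\kappa^p)^{1/(p-1)}$. We must show that $\theta\le1-m^{-C/d}$.

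By (11b), $\theta\le\eta:=61p\ln m/d$. If $\eta\le1/2$, then

$$\theta\le\eta\le1-e^{-2\eta}=1-m^{-122p/d}\le1-m^{-C/d}.$$

If $\eta>1/2$, then $m^{-122p/d}<1/e$, and so $m^{-C/d}\le m^{-2/d}/(6p)$. With $x=m^{-2/d}/e$, inequality (11a) gives

$$\theta\le(1-x/2)^{1/(p-1)}\le1-\frac x{2p}\le1-\frac{m^{-2/d}}{6p}\le1-m^{-C/d}.$$

This proves (13). The remaining assertions follow because $(1-e^{-u})^{-1}=\Theta(1+1/u)$ for $u>0$, and this expression tends to 1 exactly when $u\to\infty$. ∎

*Example 3:* Fix $p$. For the noisy counter of Example 1, Theorem 2 gives $q_p(P)=(1+o(1))m^{1/p}$, against the $m$ symbols of [1]. The same formula holds in Example 2 as $|Y|\to\infty$, with $n,L,\sigma$ and $|U|$ fixed.

For a chain-decomposable example, take $P_G$, where $G$ is a disjoint union of cliques of size $d+1$. Each block $\Omega_j$ allowed by [1] is independent, so it has at most $m/(d+1)$ elements. By consistency and the arithmetic–geometric mean inequality, it contributes at least $|\Omega_j|^{1/p}$ to the average of the $|V_k|$. Every decomposition from [1] therefore has

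$$\max_k|V_k|\ge\sum_j|\Omega_j|^{1/p}\ge(d+1)^{1-1/p}m^{1/p}.$$

For $d=o(\log m)$, Theorem 2 replaces the factor $(d+1)^{1-1/p}$ by $1+o(1)$. ∎

### F. Individual state machines

The necessity statements in Theorems 1 and 2 concern classes of machines. For an unrestricted individual machine, both verification and approximate optimization are intractable. We use a reduction from universality, as is common for observation properties (see e.g. [11]). Specifically, it is PSPACE-complete to decide whether a nondeterministic finite automaton over $\{0,1\}$ accepts every string [12].

*Proposition 1:* Fix $p\ge2$ and $m\ge11$. For finite machines with $m$ symbols, deciding whether a given decomposition is exact is PSPACE-complete. It is also PSPACE-hard to distinguish $q_p(P)\le\lceil m^{1/p}\rceil+3$ from $q_p(P)\ge m-3$.

*Proof:* A string violating (3) can be guessed symbol by symbol while storing $p+1$ subsets of $X$. Savitch's theorem gives membership in PSPACE.

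Let $\mathcal N$ be an automaton over $\{0,1\}$, completed by a rejecting sink. Put $W=\Sigma\cup\{0,1,\#\}$ with $|\Sigma|=m-3$. Let the string $z$ list each symbol of $\Sigma$ once. Let $M$ consist of the strings in $\Sigma^{m-3}$ that differ from $z$ in exactly one position. Form $P$ by adding to $\mathcal N$:

- a state with a loop for each symbol of $\Sigma$, and with $\#$-transitions to the initial states of $\mathcal N$;
- a state $\zeta$ with a $\#$-loop, entered under $\#$ from each accepting state;
- for each $u\in M$, a separate path labelled $u\#$, whose last state has loops labelled $0,1$ and a $\#$-transition to $\zeta$.

Let $\mathcal A^0$ decompose $\Sigma$ consistently with at most $\lceil m^{1/p}\rceil$ labels per map, and let every map give $0,1,\#$ three labels of their own.

Suppose that $\mathcal N$ is universal. Every path label has the form $yv$, with $y$ over $\Sigma$ and $v$ over $\{0,1,\#\}$. Fix an end state, the string $v$, and the length $j$ of $y$. The set of possible $y$ is then empty, a singleton, or all of $\Sigma^j$. At $\zeta$ this follows from universality, and at the other states from the construction. By consistency, a string whose $p$ images all lie in the images of such a set belongs to the set. This proves (3b) for $\mathcal A^0$.

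Each $O(\xi)$ is $\Sigma\cup\{\#\}$, a singleton, or a subset of $\{0,1,\#\}$, and hence is closed. By (5), $\mathcal A^0$ is exact, so $q_p(P)\le\lceil m^{1/p}\rceil+3$.

Suppose that $\mathcal N$ rejects $v$. Then $\zeta\notin\rho(z\#v\#)$, while $\zeta\in\rho(u\#v\#)$ for all $u\in M$. Any map $\mathcal A_k$ that is not injective on $\Sigma$ satisfies $\mathcal A_k(z)\in\mathcal A_k(M)$, and so cannot exclude $\zeta$. An exact decomposition must therefore contain a map that is injective on $\Sigma$. Hence $q_p(P)\ge m-3$, and $\mathcal A^0$ is not exact. ∎

## IV. Conclusions

Admissibility characterizes the decompositions that are exact for all machines with prescribed conflicts, and it contains the chain and quotient rules of [1]. For a fixed number of distributed machines and degeneracy $d\le m^{1-\varepsilon}$, it leads to the worst-case optimal order of the largest signal space. For $d=o(\log m)$, exactness costs asymptotically nothing beyond consistency.

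Our cost measure is the size of the signal spaces; the cost of representing and intersecting continuous state sets is not analysed. The constants in Theorem 2 are not optimized and require very large $m$, so Corollary 1 is the more useful rule for small signal spaces. The best constants in (13), and the range $d=m^{1-o(1)}$, remain open.
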